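# On Scatter Plots of Dependent Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Binscatter, like much of nonparametric regression, sees the data through a scatter plot, and its theory is usually developed for independent observations. This paper determines which conclusions survive dependence of unknown form. We assume that regressors are exogenous and have no spillovers, that dependence among responses is bounded in a spectral norm, that responses contain some idiosyncratic noise, and that a unit's identity cannot be guessed from its rank. We first show that the entire plot is then within bounded relative entropy of one with the same regressors and independent responses. For discrete responses with probabilities bounded away from zero, we describe, up to arbitrarily small total variation error, all the laws that such dependence can produce. We deduce that a test keeps its asymptotic rejection probability under all of them if and only if it is *noise sensitive*: redrawing $o(n)$ of the responses yields an asymptotically independent decision. Sufficiency holds for arbitrary responses. Under regularity and rate conditions, binscatter confidence bands remain asymptotically exact without clustering, whereas a mean square specification test built on the same bins can over-reject.

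**Keywords:** binned scatter plot, clustering, network dependence, contiguity, noise sensitivity, uniform inference.

## 1 Introduction

Binscatter sorts a sample by a regressor, cuts it into bins, and plots the average response in each. Cattaneo, Crump, Farrell, and Feng (2019, hereafter CCFF) turned this picture into formal tools, including confidence bands and specification tests, under random sampling. The data sets to which it is applied are seldom random samples. Students share teachers, workers share employers, and many such links are never recorded. Section 6 of CCFF sketches an extension to known, independent clusters. It leaves open what can be learned from the plot when the links are unknown.

CCFF stress that a binned plot hides the variance of the data. Our starting point is that any scatter plot hides something else: the names of the units. Sorting by the regressor shuffles them, and a shuffle that is hard to undo removes most of the dependence. We measure what remains and identify the procedures that it can affect. The answer applies to every function of the plot, linear or not, and involves no clusters, distances or mixing coefficients.

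Section 2 summarizes the results and discusses earlier work. Section 3 gives the model. Sections 4 and 5 contain the main theorems, and Section 6 applies them to binscatter. Section 7 offers recommendations and Section 8 concludes. All proofs are in the appendix.

## 2 Overview of Results

Two numbers describe the dependence. The first, $\lambda$, is the largest eigenvalue of a matrix of pairwise dependence measures between responses. The second, $\kappa$, says how much better than chance one can guess which unit holds a given rank. We treat both as bounded here, and maintain the other assumptions listed in the abstract.

### Contribution 1: The Law of a Dependent Scatter Plot

Seeing all the other points changes the law of any one response by only $O(1/n)$ in relative entropy (Theorem 1). The whole plot is therefore contiguous to an independent one. Every consistency result and every rate of convergence in probability that holds for independent responses at the same design carries over.

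For discrete responses with probabilities bounded below, this is the only restriction. Every law obeying such a bound can be approximated by a sample whose units have exactly the original marginal laws and differ from an independent sample only through weak dependence (Theorem 2).

### Contribution 2: Which Procedures Can Ignore Dependence

Contiguity does not preserve the level of a test. A noise sensitive test does keep its level and, for such discrete responses, no other test keeps its rejection probability under all the dependence we allow (Theorem 3). The criterion refers only to independent data. Local procedures satisfy it, because one can redraw the few responses that they use. Suprema over many bins satisfy it for a different reason: a little noise changes which bin is most extreme.

### Contribution 3: Binscatter

The confidence band of CCFF, computed as if the sample were independent, remains asymptotically exact under moment, design and rate conditions (Theorem 4). Their Remark 1 suggests the mean square distance as an alternative to the supremum for specification testing. The two metrics behave differently under dependence: the simplest mean square test can over-reject (Corollary 2).

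### Related Literature

That smoothing can hide dependence is an old observation (Robinson, 1983; Hart, 1996). It has been established for particular estimators under particular dependence structures, including clusters (Lin and Carroll, 2000; Shimizu, 2024; Noack, Olma, and Rothe, 2026) and spatial linear processes (Lee and Robinson, 2016). Abadie, Athey, Imbens, and Wooldridge (2023) explain how the assignment of a treatment determines whether to cluster. These papers do not characterize the robust procedures.

The closest precedents for Theorem 1 are the dimension-free bounds of Tang and Polyanskiy (2023) and Han and Niles-Weed (2024) for independent observations shuffled by a *uniform* permutation. Arnese and Lacker (2026) and the preprint arXiv:2612.49079 study approximate independence of typical marginals and of small subsamples. Here the permutation is generated by dependent regressors and may be far from uniform, and we also prove a converse.

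Several ideas are borrowed. The central step of Theorem 1 adapts the two-source extraction argument of Chor and Goldreich (1988). Theorem 2 uses planting, as in Achlioptas and Coja-Oghlan (2008). Noise sensitivity is due to Benjamini, Kalai, and Schramm (1999), and the instability of Gaussian maxima is studied by Chatterjee (2014). To our knowledge, Theorem 2 and the equivalence in Theorem 3 have no precedent.

## 3 Formalizing Dependence

We observe $(x_i,y_i)$, $i=1,\dots,n$, and condition throughout on the sorted regressor values $t_1<\dots<t_n$. Let $\pi_k$ be the unit with rank $k$, and let $Y_k=y_{\pi_k}$. The scatter plot is then the vector $Y=(Y_1,\dots,Y_n)$.

Let $F_k$ be the law of the response at $t_k$, on a standard Borel space. The independent benchmark is $P_0=\bigotimes_kF_k$. A *procedure* is a function $\phi_n(Y)\in[0,1]$, such as a rejection or coverage indicator. All objects may depend on $n$.

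Dependence enters through two unobserved random elements of arbitrary dimension.

- The *environment* $\omega$ records such things as clusters and networks. It may be correlated with the regressors.
- The *latent state* $z$ collects the shocks. It is independent of $\pi$ given $\omega$.

Given $(\omega,z,\pi)$, the responses are independent. If unit $i$ has rank $k$, its response has density $q_{ik}=q_{ik}(\cdot\,;\omega,z)$ with respect to $F_k$, where $\mathbb E[q_{ik}\mid\omega]=1$. Thus regressors are exogenous, have no spillovers, and $Y_k$ has law $F_k$ given $(\omega,\pi)$. We write $P$ for the law of $Y$, averaged over $(\omega,z,\pi)$.

**Assumption 1.**

*(a) Weak dependence. For every $k$ and every $a\in\mathbb R^n$, almost surely,*
$$\mathbb E\Big[\int\Big(\sum_ia_i(q_{ik}-1)\Big)^2dF_k\;\Big|\;\omega\Big]\le\lambda\|a\|^2 .$$

*(b) Anonymity. For every set of ranks $H$ and every $k\in H$,*
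$$\mathbb E\sum_i\mathbb P[\pi_k=i\mid\omega,\pi_{H^c}]^2\le\kappa/|H| .$$

*(c) Idiosyncratic noise. There are $\theta>0$ and nonrandom probability densities $\nu_k$ with $q_{ik}\ge\theta\nu_k$ for all $i,k$.*

Part (a) involves only pairs of units. In part (b), an observer knows the environment and the names at all ranks outside $H$, and guesses the name at rank $k$ by sampling from the posterior. The guess must be at most $\kappa$ times as successful as a blind one. Part (c) holds, for example, for a bounded latent effect plus Gaussian noise. Several results below do not need it.

**Lemma 1** (Sufficient Conditions)**.**

*(i) Let $\rho(\sigma)=\mathbb P[\pi=\sigma\mid\omega]$. Part (b) holds if $\mathbb E[\rho(\pi)/\rho(\pi\circ\tau)]\le\kappa$ for every transposition $\tau$. In particular, it holds with $\kappa=C^4$ if, given $\omega$, the regressors have a joint density on $[0,1]^n$ under which the density of each given all the others lies in $[1/C,C]$.*

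*(ii) Suppose that, given $\omega$, each $q_{ik}$ is pairwise independent of all but $m$ of $q_{1k},\dots,q_{nk}$, and $\mathbb E[\int(q_{ik}-1)^2dF_k\mid\omega]\le C$. Then part (a) holds with $\lambda=Cm$.*

*(iii) Suppose $y_i=\mu(x_i)+\sigma(x_i)\zeta_i$, where, given $\omega$ and the regressors, $\zeta$ is centered Gaussian with correlation matrix $R(\omega)$ and unit variances. If the condition number of $R$ is at most $1+\lambda$, then part (a) holds.*

The regressors may therefore be strongly dependent. They must, however, vary at the level of the individual. A regressor that is constant within clusters puts cluster mates at adjacent ranks and violates (b).

## 4 The Law of the Plot

Write $F_A=\bigotimes_{k\in A}F_k$, and let $\mathrm{KL}$ denote relative entropy. The *leave-one-out information* of a law $P$ at rank $k$ is
$$I_k(P)=\mathbb E_P\,\mathrm{KL}\big(P_{Y_k\mid Y_{-k}}\,\|\,F_k\big).$$

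**Theorem 1** (Entropy Bounds)**.** *Let Assumption 1(a)–(b) hold. For disjoint sets of ranks $A$ and $O$, with $m=n-|A|-|O|$,*
$$\mathbb E\,\mathrm{KL}\big(P_{Y_A\mid Y_O}\,\|\,F_A\big)\le\kappa\lambda\sum_{j=1}^{|A|}\frac1{m+j}.\tag{4.1}$$
*If Assumption 1(c) also holds, then for all $k$ and $A$,*
$$I_k(P)\le\frac{\kappa\lambda}{\theta n},\qquad \mathbb E\,\mathrm{KL}\big(P_{Y_A\mid Y_{A^c}}\,\|\,F_A\big)\le\frac{\kappa\lambda|A|}{\theta n}.\tag{4.2}$$
*In particular, $\mathrm{KL}(P\|P_0)\le\kappa\lambda/\theta$.*

**Corollary 1** (Transfer)**.** *Let Assumption 1(a)–(b) hold.*

*(i) For every fixed set $A$ of $m$ ranks, the total variation distance between $P_{Y_A}$ and $F_A$ is at most $\sqrt{\kappa\lambda m/(2(n-m+1))}$.*

*(ii) If Assumption 1(c) holds, every event $E$ satisfies*
$$P(E)\le\frac{1+\kappa\lambda/\theta}{\log(1/P_0(E))}.$$
*Without (c), the same bound holds for events that do not depend on the responses at some fixed $\theta n$ ranks.*

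By (i), any inference that uses the data in one of $J$ quantile-spaced bins may ignore dependence when $\kappa\lambda=o(J)$. This order is sharp. Gaussian errors with common correlation of order $J/n$ have $\lambda$ of order $J$, and they inflate the variance of a bin mean by a constant factor.

Let $\mathcal P_n(K)$ be the set of laws of $Y$ that satisfy Assumption 1 with $\lambda,\kappa,1/\theta\le K$. Let $\mathcal I_n(K)$ be the set of all laws with $\max_kI_k\le K/n$. Theorem 1 gives $\mathcal P_n(K)\subseteq\mathcal I_n(K^3)$.

Call the responses *uniformly discrete* if every $F_k$ is supported on points of probability at least $c_0$, for a fixed $c_0>0$.

**Theorem 2** (Realization)**.** *Let the responses be uniformly discrete. For all $K$ and $\eta>0$ there is $K'=K'(K,\eta,c_0)$ such that, for all large $n$, every law in $\mathcal I_n(K)$ is within total variation distance $\eta$ of a law in $\mathcal P_n(K')$.*

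The class $\mathcal I_n(K)$ makes no reference to units or latent variables. It contains every bounded perturbation of $P_0$ that depends little on any one response, including perturbations that involve interactions of any fixed order. Theorem 2 says that weak dependence and sorting can imitate all of them.

## 5 Robust Procedures

Call $(\phi_n)$ *robust* if, for every $K$,
$$\sup_{P\in\mathcal P_n(K)}\big|\mathbb E_P\phi_n-\mathbb E_0\phi_n\big|\to0 .$$
For a set of ranks $A$, let $Y^A$ be $Y$ with the coordinates in $A$ redrawn independently from $F_A$. Call $(\phi_n)$ *noise sensitive* if there are random sets $A_n$, independent of all the responses, such that
$$\mathbb E|A_n|=o(n)\qquad\text{and}\qquad\mathrm{Cov}_0\big(\phi_n(Y),\phi_n(Y^{A_n})\big)\to0 .$$
Benjamini, Kalai, and Schramm (1999) redraw all coordinates at a common rate. Allowing general sets lets the definition cover local procedures too.

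**Theorem 3** (Characterization)**.**

*(i) For arbitrary responses, every noise sensitive procedure is robust. If $\phi_n$ ignores a fixed positive fraction of the ranks, this remains true when Assumption 1(c) is dropped from the definition of $\mathcal P_n(K)$.*

*(ii) For uniformly discrete responses, a procedure is robust if and only if it is noise sensitive.*

*(iii) For arbitrary responses, let $\bar Y_k$ be any uniformly discrete function of $Y_k$. If $\phi_n$ is robust, then $\mathbb E_0[\phi_n\mid\bar Y]$ is noise sensitive.*

Some condition like Assumption 1(c) is needed in (i). Fair signs conditioned to have product one satisfy (a) and (b), and their product is noise sensitive.

The next lemma gives a dual form of the criterion. Let $\mathbb E_kh$ denote $h$ with $Y_k$ integrated out under $F_k$, and let $\mathrm{Inf}_k(h)=\mathbb E_0(h-\mathbb E_kh)^2$.

**Lemma 2** (Duality)**.** *A procedure is noise sensitive if and only if $\mathrm{Cov}_0(\phi_n,h_n)\to0$ for all square integrable $h_n$ with $\max_k\mathrm{Inf}_k(h_n)=O(1/n)$.*

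Tests based on sample averages fail the criterion, as one would expect. So do some nonparametric tests.

**Corollary 2** (Mean Square Test)**.** *Let every $F_k$ equal a fixed law with mean zero, variance one and a finite fourth moment. Let $n=JN$ with $J,N\to\infty$, and let $S_j$ be $\sqrt N$ times the mean response in bin $j$. The test that rejects when*
$$\frac1{\sqrt{2J}}\sum_{j=1}^J(S_j^2-1)>\Phi^{-1}(1-\alpha)$$
*has asymptotic level $\alpha\in(0,1)$ under $P_0$. For some fixed $K$, there are laws in $\mathcal P_n(K)$ under which its rejection probability has lower limit strictly above $\alpha$.*

Under these laws each bin separately is asymptotically indistinguishable from independent data, by Corollary 1(i). Only their aggregate is affected.

**Remark 1** (Other Designs)**.** Sections 4 and 5 do not use the ordering of the $t_k$, so their general results cover vector regressors. One may also take $\pi$ uniform and let $Y_k$ be an entire observation $(x,y)$. Then $\kappa=1$, the benchmark is an i.i.d. sample, and the results apply to any permutation invariant procedure. ⌟

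## 6 Using Binscatter

Consider the model of CCFF, written in sorted order:
$$y_{\pi_k}=\mu(t_k)+w_k'\gamma+\epsilon_k .$$
Use $J$ quantile-spaced bins on $[0,1]$ and put $N=n/J$. Let $b(t)$ be the B-spline basis of degree $p$ with $s\le p$ continuity constraints at each knot. Canonical binscatter has $p=s=0$.

Let $(\hat\beta,\hat\gamma)$ be the least squares coefficients and $\hat\epsilon_k$ the residuals. For $v\le p$, set $\hat\mu^{(v)}(t)=b^{(v)}(t)'\hat\beta$ and
$$Q=\frac1N\sum_kb(t_k)b(t_k)',\qquad\hat\Sigma=\frac1N\sum_kb(t_k)b(t_k)'\hat\epsilon_k^2,\qquad\hat\Omega(t)=b^{(v)}(t)'Q^{-1}\hat\Sigma Q^{-1}b^{(v)}(t).$$
Let $\hat{\mathfrak c}$ be the $1-\alpha$ quantile of $\sup_t|b^{(v)}(t)'Q^{-1}\hat G|/\hat\Omega(t)^{1/2}$, where $\hat G\sim\mathcal N(0,\hat\Sigma)$ given the data. This is the construction for independent observations.

**Assumption 2.** *For fixed $C$ and $\delta>0$:*

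*(a) The $t_k$ lie in $[0,1]$, and every subinterval $I$ of length at least $n^{-1/2}$ contains between $n|I|/C$ and $Cn|I|$ of them.*

*(b) The errors, in the role of responses, satisfy Assumption 1(a)–(b) with $\lambda,\kappa\le C$. Each $F_k$ has mean zero, variance $\sigma_k^2\ge1/C$, and fourth moment at most $C$.*

*(c) The function $\mu$ has $p+1$ continuous derivatives bounded by $C$, and $J$ is nonrandom with $n^{1/(2p+3)+\delta}\le J\le n^{1/2-\delta}$.*

*(d) If there are controls, their number is fixed and their matrix $W$ satisfies $\|\mathbb E[\epsilon\epsilon'\mid W]\|\le C$. With probability approaching one, all bin averages of $\|w_k\|^2$ are at most $C$ and $\lambda_{\min}(W'MW)\ge n/C$, where $M$ annihilates the spline regressors.*

The density condition in Lemma 1(i) implies (a) with probability approaching one, by comparison with binomial counts. Part (c) covers robust bias correction, where $J$ has the optimal order for a lower degree than $p$.

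**Theorem 4** (Confidence Bands)**.** *Under Assumption 2, for each $\alpha\in(0,1)$,*
$$\mathbb P\Big[\,|\hat\mu^{(v)}(t)-\mu^{(v)}(t)|\le\hat{\mathfrak c}\sqrt{\hat\Omega(t)/N}\ \text{ for all }t\in[0,1]\Big]\to1-\alpha .$$

Assumption 1(c) is not required. The theorem thus allows Gaussian errors with any unknown correlation matrix of bounded condition number. A test that rejects a parametric form or a shape restriction when the band contains no such function has asymptotic level at most $\alpha$.

## 7 Recommendations for Practice

**Step 1.** Ask whether the regressor varies individually within the groups that share shocks. If it does not, anonymity fails and our results give no protection.

**Step 2.** When the assumptions are plausible and links are unobserved, base inference on confidence bands rather than on mean square distances.

**Step 3.** Do not extend this protection to a fitted line drawn over the dots. Its slope is a sample average, and its standard error must account for dependence.

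## 8 Conclusion

Under Assumption 1, sorting reduces unknown dependence to $O(1/n)$ information per point, and noise sensitive procedures cannot detect what is left. For uniformly discrete responses, both statements have converses.

Three limitations remain. For continuous responses, necessity is proved only in the form of Theorem 3(iii). The convergence in Theorems 3 and 4 may be slow. Finally, procedures that use the names of the units, such as fixed effects regressions, are not covered.

## Appendix: Proofs

Write $\mathbb E_Af$ for $f$ with the coordinates in $A$ integrated out under $P_0$. Let $f=\sum_Sf_S$ be the orthogonal Hoeffding decomposition in $L^2(P_0)$. We use the standard facts
$$\mathrm{Inf}_k(f)=\sum_{S\ni k}\|f_S\|^2,\qquad\|f-\mathbb E_Af\|^2\le\sum_{k\in A}\mathrm{Inf}_k(f).\tag{A.1}$$
For a random set $A$ independent of the responses,
$$\mathrm{Cov}_0\big(f(Y),f(Y^A)\big)=\mathbb E\,\mathrm{Var}_0(\mathbb E_Af)=\sum_{S\ne\emptyset}\|f_S\|^2\,\mathbb P[S\cap A=\emptyset].\tag{A.2}$$
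Composing $f$ with an $L$-Lipschitz map multiplies influences by at most $L^2$.

### A.1 Proof of Lemma 1

(i) The hypothesis forces $\rho>0$ everywhere, almost surely. Put $p_i=\mathbb P[\pi_k=i\mid\omega,\pi_{H^c}]$ and $R_l=\rho(\pi\circ(k\,l))/\rho(\pi)$, with $R_k=1$.

Fix a unit $i$ that is not placed outside $H$. Each arrangement of the units in $H$ arises exactly once by starting from an arrangement with $i$ at rank $k$ and exchanging $k$ with some $l\in H$. Hence
$$p_i\,\mathbb E\Big[\sum_{l\in H}R_l\;\Big|\;\omega,\pi_{H^c},\pi_k=i\Big]=1 .$$
Jensen's inequality gives
$$p_i\le|H|^{-2}\,\mathbb E\Big[\sum_{l\in H}R_l^{-1}\;\Big|\;\omega,\pi_{H^c},\pi_k=i\Big].$$
Multiply by $p_i$, sum over $i$ and take expectations to obtain (b).

Under the density condition, changing one regressor changes the joint density by a factor of at most $C^2$. An exchange therefore changes $\rho$ by a factor of at most $C^4$.

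(ii) The matrix with entries $\mathbb E[\int(q_{ik}-1)(q_{jk}-1)dF_k\mid\omega]$ has at most $m$ nonzero entries per row, each bounded by $C$.

(iii) Let $a=\lambda_{\min}(R)$ and $\Gamma=R-aI$. Write $\zeta=z+\sqrt a\,\xi$, with $z\sim\mathcal N(0,\Gamma)$ and $\xi\sim\mathcal N(0,I)$ independent. By Mehler's formula, the matrix in (ii) has entries $\sum_{r\ge1}\Gamma_{ij}^r$. Since $\Gamma$ is positive semidefinite with diagonal $1-a$, Schur's inequality bounds the norm of its $r$-th entrywise power by $(1-a)^{r-1}\|\Gamma\|$. These bounds sum to $\lambda_{\max}(R)/a-1$. ∎

### A.2 Proof of Theorem 1 and Corollary 1

Fix $k\in H$, define $p_i$ as above, and let $\mathcal F=\sigma(\omega,z,\pi_{H^c},Y_{H^c})$. The conditional law of $Y_{H^c}$ given $(\omega,z,\pi)$ involves $\pi$ only through $\pi_{H^c}$, and $z$ is independent of $\pi$ given $\omega$. Therefore $\mathbb P[\pi_k=i\mid\mathcal F]=p_i$, and the density of $Y_k$ given $\mathcal F$ is $\sum_ip_iq_{ik}$.

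The vector $(p_i)$ is independent of $z$ given $\omega$, so Assumption 1(a) applies to it. Since relative entropy is at most chi-squared divergence,
$$\mathbb E\,\mathrm{KL}(P_{Y_k\mid\mathcal F}\|F_k)\le\mathbb E\int\Big(\sum_ip_i(q_{ik}-1)\Big)^2dF_k\le\lambda\,\mathbb E\sum_ip_i^2\le\frac{\kappa\lambda}{|H|}.\tag{A.3}$$
By convexity, the bound persists if we condition only on $Y_{H^c}$. Reveal the coordinates in $A$ one at a time, after those in $O$. The chain rule gives (4.1).

Now assume (c). We may generate each $Y_l$, $l\ne k$, by first tossing an independent coin with heads probability $\theta$. On heads, draw $Y_l$ from $\nu_l$. On tails, draw it from $(q_{\pi_ll}-\theta\nu_l)/(1-\theta)$.

Let $H$ consist of $k$ and the ranks with heads, and let $\mathcal F=\sigma(\omega,z,H,\pi_{H^c},Y_{-k})$. Given $H$, the responses at $H\setminus\{k\}$ are independent of everything else. The argument for (A.3) thus applies conditionally on $H$. As $|H|-1$ is binomial with parameters $n-1$ and $\theta$, we have $\mathbb E|H|^{-1}\le1/(\theta n)$. Convexity gives the first bound in (4.2). The chain rule and convexity give the second.

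Corollary 1(i) follows from (4.1) and Pinsker's inequality. Corollary 1(ii) follows from
$$\mathrm{KL}(P\|P_0)\ge P(E)\log(1/P_0(E))-\log2 ,$$
applied to $Y$ or to the coordinates on which $E$ depends. ∎

### A.3 Proof of Theorem 2

**Step 1: Regularization.** Let $L$ be the density, with respect to $P_0$, of a law in $\mathcal I_n(K)$. Squared Hellinger distance is at most relative entropy, so
$$\mathrm{Inf}_k(\sqrt L)\le\mathbb E_0\big(\sqrt L-\sqrt{\mathbb E_kL}\big)^2\le K/n .$$
The chain rule and convexity give $\mathbb E_0L\log L\le K$, and hence $\mathbb E_0L(\log L)^+\le K+1$.

Truncating $L$ to $[b,1/b]$ therefore changes it by at most $b+(K+1)/\log(1/b)$ in $L^1(P_0)$. The truncation is a $2b^{-1/2}$-Lipschitz function of $\sqrt L$. Take $b$ small and renormalize. We obtain a density $\ell$ within total variation $\eta/2$ of $L$, and a constant $B=B(K,\eta)$, such that
$$1/B\le\ell\le B,\qquad\max_k\mathrm{Inf}_k(\ell)\le B/n .$$

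**Step 2: The environment.** Let $g_k$ map the uniform law on $[0,1]$ to $F_k$. By composing with $(g_1,\dots,g_n)$, regard $\ell$ as a density on $[0,1]^n$.

Draw $U^1,\dots,U^n$ independently from $\ell$, and draw an independent uniform permutation $\pi$. The environment is the $n\times n$ matrix $\omega$ defined by $\omega_{\pi_k,u}=U^u_k$. Bayes' rule gives
$$\rho(\sigma)\propto\prod_{u=1}^n\ell(\omega_{\sigma_1,u},\dots,\omega_{\sigma_n,u}).$$

Let $\ell^\tau$ be $\ell$ with coordinates $k$ and $l$ exchanged. The function $\mathbb E_{\{k,l\}}\ell$ is unaffected by this exchange, so (A.1) gives $\|\ell-\ell^\tau\|^2\le8B/n$. By independence of the columns,
$$\mathbb E\frac{\rho(\pi)}{\rho(\pi\circ\tau)}=\Big(\int\frac{\ell^2}{\ell^\tau}\Big)^n=\Big(1+\int\frac{(\ell-\ell^\tau)^2}{\ell^\tau}\Big)^n\le e^{8B^2}.$$
Lemma 1(i) now yields Assumption 1(b).

**Step 3: A spectral bound.** For each rank $k$ and each atom $y$ of $F_k$, define the matrix
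$$X^{k,y}_{iu}=\mathbb 1\{g_k(\omega_{iu})=y\}-F_k(y),$$
and let $\bar X^{k,y}_i$ be its row averages. There are at most $n/c_0$ such matrices. Call $\omega$ *good* if all of them satisfy
$$\|X^{k,y}\|\le D\sqrt n,\qquad\max_i|\bar X_i^{k,y}|\le n^{-1/4}.$$

If $\omega$ had independent uniform entries, Hoeffding's inequality and two $1/4$-nets of the sphere would bound the failure probability of each norm condition by $2\cdot81^ne^{-D^2n/2}$. The actual law of $\omega$ has density at most $B^n$. So all the norm conditions hold with probability approaching one, for a large enough $D=D(B)$.

Given $\pi$, each row of $\omega$ is an i.i.d. sample from a one-dimensional marginal of $\ell$. By (A.1), this marginal is within $\sqrt{B/n}$ of the uniform density in $L^2$. Hoeffding's inequality and a union bound handle the row averages. Thus $\omega$ is good with probability approaching one.

**Step 4: The latent state.** Fix $\theta\in(0,1/2)$. Independently of everything else, let $z=0$ with probability $\theta$, and otherwise let $z$ be uniform on $\{1,\dots,n\}$. If $\omega$ is not good, put $q_{ik}=1$. If it is good, put
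$$q_{ik}(y)=1+(1-\theta)\frac{X^{k,y}_{iz}}{F_k(y)}\quad(z\ge1),\qquad q_{ik}(y)=1-\frac{(1-\theta)^2}{\theta}\frac{\bar X_i^{k,y}}{F_k(y)}\quad(z=0).$$
These integrate to one and, for large $n$, are at least $\theta$. This is Assumption 1(c). The state $z=0$ is chosen so that $\mathbb E[q_{ik}\mid\omega]=1$ exactly.

Since $(a'\bar X^{k,y})^2\le\|a'X^{k,y}\|^2/n\le D^2\|a\|^2$, the left side of Assumption 1(a) is at most
$$\sum_y\frac{(1+1/\theta)D^2\|a\|^2}{F_k(y)}\le\frac{2D^2}{\theta c_0^2}\|a\|^2 .$$
The model therefore belongs to $\mathcal P_n(K')$, with $K'$ depending only on $B$, $\theta$ and $c_0$.

**Step 5: The resulting law.** When $\omega$ is good and $z\ge1$, the response $Y_k$ equals $g_k(U^z_k)$ with probability $1-\theta$ and is otherwise redrawn from $F_k$. The law of $Y$ is thus within total variation $\theta+o(1)$ of the density $\sum_S(1-\theta)^{|S|}\ell_S$. The squared $L^2$ distance between this density and $\ell$ is at most
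$$\theta\sum_S|S|\,\|\ell_S\|^2=\theta\sum_k\mathrm{Inf}_k(\ell)\le\theta B .$$
Choosing $\theta$ small completes the proof. ∎

### A.4 Proof of Lemma 2

Suppose $\phi_n$ is noise sensitive and $\max_k\mathrm{Inf}_k(h_n)\le C/n$, so that $\mathrm{Var}_0h_n\le C$. For each $A$,
$$\mathrm{Cov}_0(\phi_n,h_n)=\mathrm{Cov}_0(\mathbb E_A\phi_n,h_n)+\mathrm{Cov}_0(\phi_n,h_n-\mathbb E_Ah_n).$$
Average over $A=A_n$ and apply the Cauchy–Schwarz inequality. The first term vanishes in the limit by (A.2). The second is at most $(C\,\mathbb E|A_n|/n)^{1/2}$ by (A.1).

Conversely, fix an integer $D$ and put
$$B_D=\Big\{k:\sum_{S\ni k,\,|S|\le D}\|\phi_{n,S}\|^2>D^2/n\Big\}.$$
The displayed sums total at most $D$ over $k$, so $|B_D|\le n/D$.

Let $h_n$ be the sum of the $\phi_{n,S}$ with $1\le|S|\le D$ and $S\cap B_D=\emptyset$. Its influences are at most $D^2/n$. By hypothesis, $\|h_n\|^2=\mathrm{Cov}_0(\phi_n,h_n)\to0$.

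Let $A$ contain $B_D$, and contain each other rank independently with probability $D^{-1/2}$. Then $\mathbb E|A|\le2n/\sqrt D$, and (A.2) is at most $\|h_n\|^2+e^{-\sqrt D}$. Let $D\to\infty$ slowly. ∎

### A.5 Proof of Theorem 3 and Corollary 2

(i) For fixed $A$, the quantity $\mathbb E_P[\mathbb E_A\phi_n]$ is the mean of $\phi_n$ under $P_{Y_{A^c}}\otimes F_A$. Let $\psi_n$ be the average of $\mathbb E_A\phi_n$ over $A=A_n$. By (4.2) and Pinsker's inequality,
$$|\mathbb E_P\phi_n-\mathbb E_P\psi_n|\le\sqrt{K^3\,\mathbb E|A_n|/(2n)}\to0 .$$
Moreover $\mathbb E_0\psi_n=\mathbb E_0\phi_n$, and $\mathrm{Var}_0\psi_n\to0$ by convexity and (A.2). So $\psi_n-\mathbb E_0\phi_n\to0$ in $P_0$-probability. By Corollary 1(ii), the same holds in $P$-probability, uniformly over $\mathcal P_n(K)$. Since $\psi_n$ is bounded, robustness follows.

If $\phi_n$ ignores $\theta n$ ranks, apply this argument to the remaining ranks, using (4.1) in place of (4.2).

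(ii) By (i), only necessity remains. Suppose $\phi_n$ is not noise sensitive. By Lemma 2 there are centered $h_n$ with influences at most $C/n$ and $\mathrm{Cov}_0(\phi_n,h_n)\ge c>0$ along a subsequence.

Let $\tilde h_n$ be $h_n$ truncated to $[-B,B]$, where $B=2C/c$. Then $\mathbb E_0|h_n-\tilde h_n|\le C/B$, so $\mathrm{Cov}_0(\phi_n,\tilde h_n)\ge c/2$. The density
$$\ell=1+\frac{\tilde h_n-\mathbb E_0\tilde h_n}{4B}$$
lies in $[1/2,3/2]$ and raises the mean of $\phi_n$ by at least $c/(8B)$. Its leave-one-out information satisfies
$$I_k\le\mathbb E_0\frac{(\ell-\mathbb E_k\ell)^2}{\mathbb E_k\ell}\le2\,\mathrm{Inf}_k(\ell)=O(1/n).$$
Theorem 2 with $\eta=c/(16B)$ gives laws in a fixed class $\mathcal P_n(K')$ that raise the mean by at least $c/(16B)$. Hence $\phi_n$ is not robust.

(iii) Any model for $\bar Y$ becomes a model for $Y$, with the same constants, if we regard each $q_{ik}$ as a function of $Y_k$ through $\bar Y_k$. In that model $\phi_n$ and $\mathbb E_0[\phi_n\mid\bar Y]$ have the same mean. Now apply (ii). ∎

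For Corollary 2, let $\tilde S_j$ be defined like $S_j$ from the standardized indicators $\mathbb 1\{Y_k>0\}$. Let $\varrho>0$ be the correlation between such an indicator and $Y_k$, and put $h_n=\sum_j(\tilde S_j^2-1)/\sqrt{2J}$.

The pairs $(S_j,\tilde S_j)$ are i.i.d. over $j$ and converge, with their fourth moments, to a standard bivariate normal with correlation $\varrho$. By the Lindeberg theorem, the test statistic and $h_n$ converge jointly to a standard bivariate normal with correlation $\varrho^2$. The level thus tends to $\alpha$. Since $\mathbb E_0h_n^2$ is bounded, $\mathrm{Cov}_0(\phi_n,h_n)$ has a positive limit.

The function $h_n$ has Hoeffding degree two and equal influences, so these are $O(1/n)$. It depends only on the indicators. The constructions in (ii) and (iii) therefore apply for all large $n$. ∎

### A.6 Proof of Theorem 4

We use three published results.

1. *Central limit theorem* (Chernozhukov, Chetverikov, and Kato, 2017, Proposition 2.1). Let $X_1,\dots,X_n\in\mathbb R^d$ be independent and centered. Suppose that $n^{-1}\sum_k\mathbb EX_{kr}^2\ge c$, that $n^{-1}\sum_k\mathbb E|X_{kr}|^{2+j}\le B^j$ for $j=1,2$, and that $\mathbb E\max_rX_{kr}^4\le2B^4$. Then, uniformly over rectangles, the Gaussian approximation to $n^{-1/2}\sum_kX_k$ has error
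$$O\big((B^2\log^7(dn)/n)^{1/6}+(B^2\log^3(dn)/\sqrt n)^{1/3}\big).$$

2. *Anti-concentration* (ibid., Lemma A.1). The largest absolute value of $d\ge2$ jointly normal, standardized variables falls in any interval of length $h$ with probability $O(h\sqrt{\log d})$.

3. *Normal comparison* (Leadbetter, Lindgren, and Rootzén, 1983, Theorem 11.1.2). For standardized normal vectors with correlation matrices $\Lambda^0$ and $\Lambda^1$, the probabilities of $[-u,u]^d$ differ by at most a constant times
$$\sum_{r<r'}|\Lambda^1_{rr'}-\Lambda^0_{rr'}|\,(1-\varrho_{rr'}^2)^{-1/2}e^{-u^2/(1+\varrho_{rr'})},\qquad\varrho_{rr'}=\max(|\Lambda^0_{rr'}|,|\Lambda^1_{rr'}|).$$

**Step 1: Splines and discretization.** By Assumption 2(a), all bins have length of order $1/J$. We use the following properties of B-splines (Schumaker, 2007, Chapters 4 and 6).

- They are nonnegative, sum to one, and each is supported on at most $p+1$ bins.
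- Within bins, their $j$-th derivatives are $O(J^j)$.
- Each coefficient of a spline is bounded by a constant times the supremum of the spline over the support of that basis function.
- Some $\beta^*$ satisfies $\sup_t|\mu^{(j)}(t)-b^{(j)}(t)'\beta^*|=O(J^{j-p-1})$ for $j=0,v$.

A polynomial of degree $p$ exceeds half its supremum over a bin, in absolute value, on a subinterval of fixed relative length. That subinterval contains of order $N$ design points. Hence the banded matrices $Q$ and $\Sigma=N^{-1}\sum_k\sigma_k^2b(t_k)b(t_k)'$ have eigenvalues bounded above and away from zero. The entries of $Q^{-1}$ then decay geometrically away from the diagonal (Demko, Moss, and Smith, 1984).

Expanding the polynomial $(J(\cdot-t))^v$ in the basis shows that $\|b^{(v)}(t)\|$ is of exact order $J^v$. Let $\Omega(t)$ be $\hat\Omega(t)$ with $\Sigma$ in place of $\hat\Sigma$, and put
$$a(t)=Q^{-1}b^{(v)}(t)/\Omega(t)^{1/2}.$$
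This vector is bounded in $\ell^1$, decays geometrically away from the bin of $t$, and is $O(J)$-Lipschitz in $\ell^1$ within each bin.

Take $\lceil\log^3n\rceil$ equally spaced points in each bin. At each, delete the entries of $a(t)$ more than $\log^2n$ bins away, and rescale so that $a'\Sigma a=1$. Discard duplicates up to sign, and call the resulting vectors $a_r$, $r\in\mathcal R$. For every vector $x$,
$$\Big|\sup_t|a(t)'x|-\max_r|a_r'x|\Big|=O(\|x\|_\infty/\log^3n).\tag{A.4}$$
Also, $a_r'\Sigma a_{r'}=0$ unless the two points are within $O(\log^2n)$ bins of each other.

Let $G\sim\mathcal N(0,\Sigma)$, and let $c_n=O(\sqrt{\log n})$ be the $1-\alpha$ quantile of $\sup_t|a(t)'G|$. For $R\subseteq\mathcal R$, put
$$\Psi(R)=\mathbb P\big[\max_{r\in R}|a_r'G|\le c_n\big].$$
By (A.4) and anti-concentration, $\Psi(\mathcal R)\to1-\alpha$. Among the $a_r'G$ there are of order $J/\log^2n$ independent ones. Therefore $c_n^2\ge(2-o(1))\log J$.

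**Step 2: Independent errors.** Put
$$S=N^{-1/2}\sum_kb(t_k)\epsilon_k,\qquad\tilde\Sigma=N^{-1}\sum_kb(t_k)b(t_k)'\epsilon_k^2 .$$
Under $P_0$, the central limit theorem applies to $S$ and to $(a_r'S)_r$ with $B=O(\sqrt J)$. Its error vanishes because $J\le n^{1/2-\delta}$.

Each of the $O(J)$ nonzero entries of $\tilde\Sigma$ has variance $O(1/N)$. By the central limit theorem and Chebyshev's inequality, with $P_0$-probability approaching one,
$$\|S\|_\infty\le\log n,\qquad\max_{l,l'}|\tilde\Sigma_{ll'}-\Sigma_{ll'}|\le n^{-\delta/2}.\tag{A.5}$$

Fix $u_n=c_n\pm1/\log n$, and let $E_R=\{\max_{r\in R}|a_r'S|\le u_n\}$. By the central limit theorem and anti-concentration, $P_0(E_R)=\Psi(R)+o(1)$ for any sequence of sets $R$.

We claim that the indicator of $E_R$ is noise sensitive. Redraw each error independently with a fixed probability $\eta$, obtaining $S^\eta$. The central limit theorem applies jointly to the $a_r'S$ and the $a_r'S^\eta$, and the cross-covariance of $S$ and $S^\eta$ is $(1-\eta)\Sigma$.

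Compare the approximating Gaussian pair with an independent pair. Only $O(J\log^8n)$ correlations differ, and each is at most $1-\eta$ in absolute value. The covariance of the two indicators is therefore
$$O\big(J\log^8n\cdot e^{-u_n^2/(2-\eta)}\big)+o(1)=o(1).$$
Letting $\eta\to0$ slowly proves the claim.

**Step 3: Dependent errors.** Each entry in (A.5) depends on $O(N)$ consecutive ranks. These lie within the lowest two thirds or within the highest two thirds of all ranks. Applying Corollary 1(ii) to the two groups of entries shows that (A.5) also holds with $P$-probability approaching one.

Fix $m\ge2$ and divide the bins into $2m$ consecutive blocks of nearly equal size. For large $n$, the Gaussian maxima over the $m$ even-numbered blocks are independent. The product of their probabilities of staying below $c_n$ is at least $\Psi(\mathcal R)$. So the index set $R$ of one of these blocks satisfies
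$$1-\Psi(R)\le e_m+o(1),\qquad e_m=1-(1-\alpha)^{1/m}.$$

Both $E_R$ and $E_{\mathcal R\setminus R}$ ignore a fixed positive fraction of the ranks. By Step 2 and Theorem 3(i),
$$P(E_R)=\Psi(R)+o(1),\qquad P(E_{\mathcal R\setminus R})=\Psi(\mathcal R\setminus R)+o(1).$$
Since $E_{\mathcal R}$ is the intersection of these events, $|P(E_{\mathcal R})-\Psi(\mathcal R)|\le e_m+o(1)$. Letting $m\to\infty$ gives $P(E_{\mathcal R})\to1-\alpha$.

**Step 4: The feasible band.** Call a quantity *negligible* if it is $O_{\mathbb P}(n^{-c})$ for some $c>0$. Put $\Delta_k=\mu(t_k)-b(t_k)'\beta^*$. By Assumption 2(d),
$$\hat\gamma-\gamma=(W'MW)^{-1}W'M(\epsilon+\Delta)=O_{\mathbb P}(n^{-1/2}+J^{-p-1}).$$
The normal equations give
$$\sqrt N(\hat\beta-\beta^*)=Q^{-1}\Big(S+N^{-1/2}\sum_kb(t_k)\big(\Delta_k-w_k'(\hat\gamma-\gamma)\big)\Big).$$
The last sum, with its normalization, has supremum norm $O_{\mathbb P}(J^{-1/2}+\sqrt NJ^{-p-1})$. This is negligible by Assumption 2(c), and so is the standardized approximation error of $\mu^{(v)}$.

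It follows from (A.5) that the largest bin average of $(\hat\epsilon_k-\epsilon_k)^2$ is negligible. By the Cauchy–Schwarz inequality, (A.5) and bandedness, $\|\hat\Sigma-\Sigma\|$ is negligible. Hence $(1-\xi)\Sigma\preceq\hat\Sigma\preceq(1+\xi)\Sigma$ for a negligible $\xi$.

Consequently $\sup_t|\hat\Omega(t)/\Omega(t)-1|$ is negligible. By Anderson's inequality, so is $\hat{\mathfrak c}-c_n$. Together with (A.4) and (A.5), this gives
$$\sup_t\frac{|\hat\mu^{(v)}(t)-\mu^{(v)}(t)|}{\sqrt{\hat\Omega(t)/N}}-\hat{\mathfrak c}=\max_r|a_r'S|-c_n+O_{\mathbb P}(\log^{-2}n).$$
Up to vanishing probability, the coverage event lies between the two events $E_{\mathcal R}$ with $u_n=c_n\pm1/\log n$. Step 3 completes the proof. ∎
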